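# Cost Dispersion and Disconnected Matching Sets in Frictional Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pourbabaee (2024), an agent learns her binary ability from conclusive breakthroughs while randomly meeting projects of two qualities, with success rates $\lambda_a<\lambda_b$. The reputations at which she accepts a given project form an interval. I determine how far this property extends when the flow cost takes finitely many values instead of one. If the ratio of the highest to the lowest cost is at most $\lambda_b/\lambda_a$, every section of the matching set is connected. For any wider range of costs below $\lambda_a$, there is a window of reputations in which the section of a high quality project can be made any finite union of separated open intervals, by a choice of costs and masses. With $n_a$ and $n_b$ cost levels for the two qualities, the largest possible number of components of the matching set is then exactly $n_b(n_a+1)$. Arbitrarily many components arise even when cost is independent of quality.

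## 1 Introduction

Experimentation with a one-dimensional belief usually leads to a threshold rule. Pourbabaee (2024) obtains such a rule in a setting where it is far from obvious. His agent learns about her own ability by working on projects that she meets at random. When she leaves a project she returns to search, so her exit payoff depends on how she would treat every other project. He raises the possibility that the reputations at which a project is accepted form disjoint intervals, and then rules it out.

All projects in that economy have the same flow cost. In applications, projects of equal promise need not be equally expensive: two startups with the same prospects may consume cash at different rates. I keep the two qualities and the rest of the model, and let the cost take finitely many values, observed at the meeting. How much dispersion can the interval property tolerate, and how badly can it fail?

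There is an exact threshold. Sections remain connected as long as the highest cost is at most $\lambda_b/\lambda_a$ times the lowest. Any larger ratio permits arbitrarily many components, whatever the discount and meeting rates. Inside a suitable window of reputations, their endpoints can be prescribed. When the two qualities are close, a very small dispersion is therefore enough. Only sections of *high* quality projects can break, although these are the easier case under a common cost.

The mechanism is as follows. A slow, cheap project can be worth holding at low reputations but not at high ones, where it blocks better offers. Since it cannot be obtained on demand, the agent also accepts it somewhat above the range where it currently pays, so as to have it in hand later. At the top of its section the value of search has a kink, and is flatter to the left. A loss of reputation is less costly there, which can make a fast, expensive project acceptable near the kink while it is rejected on both sides. Each low quality cost level can create one such component, and no more.

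Irregular continuation regions are easy to produce when one is free to choose the exit payoff. Here that payoff must solve a fixed-point problem, and each project type has only a cost and a mass to adjust. The construction rests on two facts. Mixtures of certain stopping values are themselves values of search in suitable economies. Also, given the reward from a breakthrough, the section of a high quality type does not depend on its own mass.

### 1.1 Organization of Results

Section 2 presents the model. Section 3 bounds the number of components of each section (Theorem 1) and derives the sufficient condition for connectedness.

Section 4 shows that neither the condition nor the bound can be improved. Theorem 2 constructs sections with prescribed endpoints in a window. Theorem 3 gives the exact count and treats costs that are independent of quality.

Section 5 shows that the gaps in high quality sections require learning, and that the window cannot be the whole unit interval. Section 6 concludes. Longer proofs are in the appendix.

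### 1.2 Related Literature

The closest work is Pourbabaee (2024), whose model I use. His Theorems 1 and 2 solve the common cost case. My proof that low quality sections are connected adapts the concavity argument of his Lemma A.1. The learning technology is that of Keller, Rady and Cripps (2005).

Convexity of matching sets is central to Shimer and Smith (2000), who obtain it from complementarity conditions when types are known. Disconnected regions have appeared in other stopping problems, including sequential estimation (Berry and Wang, 1982) and irreversible investment in alternative projects (Décamps, Mariotti and Villeneuve, 2006). Ha and Jeon (2026, Theorem 4.14) find a disconnected switching set among three ordered jobs, with a finite horizon and switching costs. These stopping problems have no random meetings. I know of no earlier dispersion threshold or component count for search with learning.

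The one-dimensional tool that I use is Skorokhod's reflection lemma (Karatzas and Shreve, 1991, Lemma 3.6.14). The version needed is proved below.

## 2 Model

### 2.1 Agent and Projects

The agent discounts at rate $r>0$. Her ability is high or low, and her reputation $\pi$ is the probability that it is high.

Projects have quality $a$ or $b$. There are finite sets $A$ and $B$ of project types with these qualities, of sizes $n_a,n_b\ge1$. Type $t$ has mass $\varphi_t>0$, success rate $\lambda_t\in\{\lambda_a,\lambda_b\}$ and flow cost $c_t\in[\underline c,\bar c]$, where
$$0<\underline c\le\bar c<\lambda_a<\lambda_b .$$
Types of the same quality have distinct costs.

An unmatched agent meets type $t$ at rate $\kappa\varphi_t$, where $\kappa>0$. She observes the type and accepts or rejects it. While matched, she pays $c_t$, receives no offers, and may quit at any time. A high ability agent succeeds at rate $\lambda_t$, and a low ability agent never succeeds. Success pays one unit, raises her reputation to one, and ends the match.

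Write
$$\rho_t=\frac r{\lambda_t},\qquad \gamma_t=\frac{c_t}{\lambda_t},\qquad m_t=\frac{\kappa\varphi_t}{r},\qquad \Delta=\rho_a-\rho_b>0 .$$
I call $\gamma_t$ the *unit cost*, and use the word mass for $m_t$ as well.

### 2.2 Value Functions and Matching Sets

Let $K$ be the total reward from a breakthrough. A match with type $t$ yields no success for a duration $s$ with probability $p_s=1-\pi+\pi e^{-\lambda_ts}$. The reputation is then $\pi_s=\pi e^{-\lambda_ts}/p_s$. With exit payoff $f$, the match is worth
$$S_tf(\pi)=\max_{s\in[0,\infty]}\left\{\int_0^s e^{-rx}p_x\,(\lambda_t\pi_xK-c_t)\,dx+e^{-rs}p_sf(\pi_s)\right\}. \tag{2.1}$$
In particular,
$$S_tf(1)=\max\left\{f(1),\frac{K-\gamma_t}{1+\rho_t}\right\}. \tag{2.2}$$

The value $w$ of being unmatched and the matching values $v_t$ satisfy
$$v_t=S_tw,\qquad w=\sum_t m_t(v_t-w). \tag{2.3}$$
A continuous solution of (2.3) for a given $K\ge1$ is a *$K$-solution*. An *optimum* is a $K$-solution with $K=1+w(1)$.

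The *section* of type $t$ is $\mathcal M_t=\{\pi:v_t(\pi)>w(\pi)\}$, and the *matching set* $\mathcal M$ is the disjoint union of the sections. With one common cost, this is the fixed-point problem of Pourbabaee (2024). I require only continuity, because value functions can now have kinks.

In proofs I also allow repeated costs and types of zero mass. A type of zero mass has a value function and a section, but does not affect $w$. All results in Sections 2 and 3 hold in this generality.

Let $\mathcal C$ be the set of continuous, nonnegative, convex functions on $[0,1]$ that vanish at zero. Its members are nondecreasing, and are Lipschitz on every $[0,1-\varepsilon]$.

**Lemma 1 (Unique optimum).** *Each $S_t$ maps $\mathcal C$ into itself. There is a unique $K$-solution for every $K\ge1$, and a unique optimum. Their value functions belong to $\mathcal C$. The optimum is continuous in costs and masses, in the supremum norm, and satisfies $K<\bar K:=1+1/\rho_b$.*

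For $q\in\{a,b\}$, define
$$D_qf=\pi(1-\pi)f'+(\pi+\rho_q)f,\qquad I_q(\pi)=\frac{\pi^{\rho_q}}{(1-\pi)^{1+\rho_q}},\qquad d\mu_q=\frac{I_q(x)\,dx}{x(1-x)} .$$
Then $D_af=D_bf+\Delta f$. For linear combinations of members of $\mathcal C$,
$$(I_qf)(\pi)-(I_qf)(y)=\int_y^\pi D_qf\,d\mu_q,\qquad 0\le y\le\pi<1. \tag{2.4}$$

**Lemma 2 (Reflection).** *Let $f\in\mathcal C$ and let $t$ have quality $q$. For $0<\pi<1$,*
$$I_q(\pi)\,(S_tf-f)(\pi)=\max_{0\le y\le\pi}\int_y^\pi\big(Kx-\gamma_t-D_qf(x)\big)\,d\mu_q(x). \tag{2.5}$$
*Moreover, $S_tf$ is the only $v\in\mathcal C$ such that $v\ge f$ and $D_qv\ge K\pi-\gamma_t$ almost everywhere, with equality almost everywhere on $\{v>f\}$.*

In particular, $v_t$ is continuously differentiable on $\mathcal M_t\cap(0,1)$ and solves $D_qv_t=K\pi-\gamma_t$ there.

## 3 Bounds on the Matching Sets

### 3.1 Necessary Conditions

Fix a $K$-solution. By (2.1), a cheaper type has a weakly higher value than a more expensive type of the same quality. Across qualities the ranking can change, but only once. For $i\in A$ and $k\in B$, put
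$$z_{ik}=\frac{\gamma_k-\gamma_i}{\Delta},\qquad \tau_{ik}=\sup\{\pi:v_i(\pi)>v_k(\pi)\},$$
with $\sup\emptyset=0$.

**Lemma 3 (Overtaking).** *Let $y\in[0,1)$.*

*(i) If $v_k(y)>v_i(y)$, then $v_i(y)>z_{ik}$.*

*(ii) If $v_k(y)\ge v_i(y)\ge z_{ik}$, then $v_k\ge v_i$ on $[y,1]$.*

*Hence $v_i\ge v_k$ on $[0,\tau_{ik}]$ and $v_k\ge v_i$ on $(\tau_{ik},1]$. If $\gamma_i\ge\gamma_k$, then $\tau_{ik}=0$.*

*Proof.* Wherever $v_k>v_i$, type $k$ is accepted. Lemma 2 then gives $D_b(v_k-v_i)\le\Delta(v_i-z_{ik})$ almost everywhere on that set. Integrate from the last point below $y$ at which the two values agree. By (2.4), $v_i>z_{ik}$ somewhere below $y$. Since $v_i$ is nondecreasing, (i) follows.

Likewise, $D_b(v_i-v_k)\le\Delta(z_{ik}-v_i)$ almost everywhere on $\{v_i>v_k\}$. Under the hypothesis of (ii), the right side is nonpositive above $y$. Thus $I_b(v_i-v_k)$ cannot become positive there.

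Together, (i) and (ii) show that $v_k(y)>v_i(y)$ implies $\tau_{ik}\le y$, which gives the ranking. The last claim is (ii) at $y=0$. ∎

The next quantity compares a type only with the types ranked above it:
$$Q_t=v_t-\sum_s m_s(v_s-v_t)^+ .$$
By (2.3),
$$Q_t=(v_t-w)+\sum_s m_s\min\{v_s-w,\;v_t-w\}.$$
So $Q_t$ is positive on $\mathcal M_t$ and zero elsewhere.

Let $C_t=\gamma_t+\sum_s m_s(\gamma_t-\gamma_s)^+$, where the sum runs over types of the same quality as $t$. Define
$$G_k(\pi)=K\pi-C_k+\Delta\sum_{i\in A:\ \tau_{ik}>\pi}m_i\big(v_i(\pi)-z_{ik}\big),\qquad k\in B, \tag{3.1}$$
$$G_i(\pi)=K\pi-C_i-\Delta\sum_{k\in B:\ \tau_{ik}<\pi}m_k\big(v_k(\pi)-z_{ik}\big),\qquad i\in A. \tag{3.2}$$

**Lemma 4 (Balance).** *Let $t$ have quality $q$, and let $\ell<u$ be the endpoints of a component of $\mathcal M_t$. Then $\int_\ell^\pi G_t\,d\mu_q>0$ for $\pi\in(\ell,u)$. If $u<1$, then $\int_\ell^uG_t\,d\mu_q=0$, and so $G_t$ is not nondecreasing on $(\ell,u)$.*

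*Proof.* On $\mathcal M_t$, every type whose value is at least $v_t$ is accepted and solves its differential equation. Lemma 3 identifies the terms in the sum defining $Q_t$. Substitution gives $D_qQ_t=G_t$ on $(\ell,u)$, except at finitely many points. Now apply (2.4), using $Q_t(\ell)=0$ and, if $u<1$, $Q_t(u)=0$. ∎

**Lemma 5 (Invariance).** *Fix $K$ and $k\in B$. In the $K$-solution, neither $v_k$ nor $\mathcal M_k$ depends on the masses of the $b$-types with cost at least $c_k$, including $k$ itself.*

### 3.2 Number of Components

**Theorem 1 (Upper bound).** *At the optimum:*

*(i) the section of every $a$-type is an interval, possibly empty;*

*(ii) the section of $k\in B$ has at most $1+\#\{i\in A:\gamma_i<\gamma_k\}$ components;*

*(iii) the section of the cheapest $b$-type is an interval, possibly empty.*

*Consequently, $\mathcal M$ has at most $n_b(n_a+1)$ components.*

Part (ii) holds because $G_k$ can fall only where $k$ overtakes an $a$-type, and each $a$-type is overtaken at most once. The full proof is in the appendix.

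**Corollary 1.** *If $\bar c/\underline c\le\lambda_b/\lambda_a$, every section is connected.*

*Proof.* For all $i\in A$ and $k\in B$, we have $\gamma_k\le\bar c/\lambda_b\le\underline c/\lambda_a\le\gamma_i$. ∎

The corollary concerns connectedness. It does not assert that low quality sections extend up to $\pi=1$, as nonempty ones do under a common cost.

## 4 Economies with Prescribed Matching Sets

### 4.1 Mixtures as Outside Options

Fix $K$ and a $b$-type, labeled $0$, with unit cost $\gamma_0$ and mass $m>0$. Let $v_0$ be its stopping value when the exit payoff is zero, and put
$$w_0=\frac{m}{1+m}\,v_0 .$$
For $\xi\ge\gamma_0$, let $f_\xi$ be the stopping value of an $a$-project with unit cost $\xi$ and exit payoff $w_0$. No fixed point is needed to compute these functions.

**Lemma 6 (Mixing).** *Let $\gamma_0\le\xi_1<\dots<\xi_n$, and let $\omega_1,\dots,\omega_n>0$ have sum less than one. There are $n$ $a$-types, with positive masses and distinct unit costs in $[\xi_1,\xi_n]$, that together with type $0$ have the $K$-solution*
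$$w=\Big(1-\sum_i\omega_i\Big)w_0+\sum_i\omega_if_{\xi_i},\qquad \mathcal M_i=\{f_{\xi_i}>w_0\}.$$

*Proof.* Write $f_i=f_{\xi_i}$, so that $f_1\ge\dots\ge f_n\ge w_0$. Let $R_i=1-\sum_{j\le i}\omega_j$, with $R_0=1$. For $i=1,\dots,n$, set
$$\gamma_i=\sum_{j<i}\omega_j\xi_j+R_{i-1}\xi_i,\qquad v_i=\sum_{j<i}\omega_jf_j+R_{i-1}f_i,\qquad m_i=\frac{(1+m)\,\omega_i}{R_{i-1}R_i}.$$
The unit costs are distinct because $\gamma_{i+1}-\gamma_i=R_i(\xi_{i+1}-\xi_i)$. I verify (2.3) for the proposed $w$.

First,
$$v_i-w=\sum_{j>i}\omega_j(f_i-f_j)+R_n(f_i-w_0).$$
This is nonnegative, and is positive exactly where $f_i>w_0$. Averaging the inequalities $D_af_j\ge K\pi-\xi_j$ gives $D_av_i\ge K\pi-\gamma_i$. Equality holds where $f_i>w_0$, since there $f_j>w_0$ for all $j\le i$. By Lemma 2, $v_i=S_iw$.

Second, $D_av_0\ge D_bv_0\ge K\pi-\xi_i$. By Lemma 2, $v_0$ is fixed by the stopping operator that defines $f_i$. That operator is monotone and $w_0\le v_0$, so $f_i\le v_0$. Hence $0\le w\le v_0$, and Lemma 2 gives $v_0=S_0w$.

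Finally, let $w_i=\sum_{j\le i}\omega_jf_j+R_iw_0$. Then
$$\frac{w_i}{R_i}-\frac{w_{i-1}}{R_{i-1}}=\frac{m_iv_i}{1+m},\qquad \frac1{R_i}-\frac1{R_{i-1}}=\frac{m_i}{1+m}.$$
Summing over $i$ yields $(1+m+\sum_im_i)\,w=mv_0+\sum_im_iv_i$. ∎

### 4.2 Sharpness of the Bounds

**Theorem 2 (Prescribed sections).** *Fix $r,\kappa>0$ and $0<\underline c<\bar c<\lambda_a<\lambda_b$ with*
$$\bar c/\underline c>\lambda_b/\lambda_a .$$
*There are reputations $0<\pi_-<\pi_+<1$ and two $b$-types, $0$ and $k$, with the following property. For every $n\ge1$ and every choice of*
$$\pi_-<\ell_1<u_1<\ell_2<\dots<\ell_n<u_n<\pi_+,$$
*one can add $n$ $a$-types so that, at the optimum,*
$$\mathcal M_k=(\ell_1,u_1)\cup\dots\cup(\ell_n,u_n)\cup(\pi_+,1]. \tag{4.1}$$
*All masses are positive and all flow costs lie in $(\underline c,\bar c)$.*

The proof, given in the appendix, first treats $k$ as a type of zero mass. By Lemma 6, the integrand in (2.5) is then affine in the mixture weights. I fit the intervals from right to left, using one function $f_\xi$ and one weight for each. Lemma 5 then allows me to give $k$ the positive mass that makes $K=1+w(1)$, without moving its section.

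By Theorem 1, no economy with fewer than $n$ $a$-types has (4.1) as a section. Taking $n=1$ shows that three project types suffice for a disconnected section. One type of each quality never suffices.

**Theorem 3 (Exact count).** *Under the assumptions of Theorem 2:*

*(i) For all $n_a,n_b\ge1$, the largest number of components of $\mathcal M$, over all masses and all costs in $[\underline c,\bar c]$, is $n_b(n_a+1)$. It is attained on a nonempty open set of costs and masses.*

*(ii) For every $n\ge1$, there is an economy in which both qualities have the same cost distribution, supported on $n+2$ points of $[\underline c,\bar c]$, and some section has $n+1$ components.*

Thus the gaps require neither a knife-edge choice of parameters nor a correlation between cost and quality.

## 5 Qualitative Comparisons

### 5.1 Known Ability

In the no-learning benchmark of Pourbabaee (2024), $\pi$ is a known constant and type $t$ succeeds at rate $\lambda_t\pi$. With dispersed costs, the surplus from a match is
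$$v_t-w=\frac{(\lambda_t\pi-c_t-rw)^+}{r+\lambda_t\pi},$$
and $w$ satisfies the second equation in (2.3).

**Proposition 1 (No gaps without learning).** *In this benchmark, for any costs and masses, a $b$-type accepted at $\pi$ is accepted at every $\pi'>\pi$.*

*Proof.* The number $rw(\pi)$ is the zero of the strictly increasing function
$$y\mapsto y-\sum_t\kappa\varphi_t\frac{(\lambda_t\pi-c_t-y)^+}{r+\lambda_t\pi}.$$
Type $k\in B$ is accepted if and only if $\lambda_b\pi-c_k>rw(\pi)$, that is,
$$\lambda_b\pi-c_k>\sum_t\kappa\varphi_t\frac{\big(c_k-c_t-(\lambda_b-\lambda_t)\pi\big)^+}{r+\lambda_t\pi}.$$
The left side is increasing in $\pi$ and the right side is nonincreasing. ∎

### 5.2 Restrictions That Survive

Return to the learning model. The window in Theorem 2 may be short, and I do not determine the largest one. Some restriction on the endpoints is unavoidable, however.

**Proposition 2 (Width of a component).** *At the optimum of any economy, let $(\ell,u)$ be a component of $\mathcal M_k$, where $k\in B$. If $y\in(u,1)$ is an interior point of the complement of $\mathcal M_k$, then*
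$$\int_\ell^u\frac{y-x}{x(1-x)^2}\,dx\le\frac{\ell}{1-\ell}.$$

For example, $(0.1,0.5)\cup(0.9,1]$ is never a section. Theorem 1 excludes it for $a$-types. For $b$-types, taking $y=0.8$ makes the integral exceed $0.3\log5>1/9$.

**Remark 1.** The gaps appear across agents with different initial reputations. They do not make a single agent return, after further failures, to a $b$-type that she has rejected. Suppose she is unmatched at $y\notin\mathcal M_k$ and next accepts type $t$. Then $v_t(y)>v_k(y)$, so $v_t\ge v_k$ on $[0,y]$ by the rankings of Section 3.1. If she quits at $y'$, then $v_k(y')\le v_t(y')=w(y')$, and again $y'\notin\mathcal M_k$.

## 6 Concluding Remarks

With two qualities and finitely many cost levels, connectedness is guaranteed exactly when the admissible cost ratio is at most the ratio of the success rates. Above that threshold, each low quality cost level can add one component to every high quality section except that of the cheapest type. Acceptance decisions that alternate with reputation are therefore consistent with optimal search by agents who are otherwise identical.

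I leave two questions open. One is a full description of the attainable sections, which would close the distance between Theorem 2 and Proposition 2. The other is the count with three or more qualities. An intermediate quality faces terms of the kinds in both (3.1) and (3.2), so neither of my arguments applies to it directly.

## Appendix A Proofs

### A.1 Proof of Lemma 1

The maximand in (2.1) is jointly continuous on $[0,1]\times[0,\infty]$, so $S_t$ preserves continuity. Let $f\in\mathcal C$. For fixed $s$, the integral is affine in $\pi$. The term $p_sf(\pi e^{-\lambda_ts}/p_s)$ is the perspective of $f$ composed with an affine map, and hence is convex. Since $S_tf\ge f$ and $S_tf(0)=0$, we obtain $S_tf\in\mathcal C$.

The operator $S_t$ is $1$-Lipschitz in the supremum norm. This remains true when $K$ is replaced by $1+f(1)$, because the discounted probabilities of succeeding and of quitting sum to at most one. In either case,
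$$f\mapsto\frac{\sum_tm_tS_tf}{1+\sum_tm_t}$$
is a contraction of $C[0,1]$ that preserves the closed set $\mathcal C$. This proves existence and uniqueness. The map is continuous in costs and masses, and its modulus is locally bounded away from one. Its fixed point is therefore continuous in them.

Finally, if $w(1)>0$ at the optimum, some type is accepted at one. Then (2.2) gives $w(1)<(1+w(1))/(1+\rho_b)$, so $w(1)<1/\rho_b$. ∎

### A.2 Proof of Lemma 2

We have $e^{-rs}p_s=I_q(\pi_s)/I_q(\pi)$ and $d\pi_s=-\lambda_t\pi_s(1-\pi_s)\,ds$. Put $P(\pi)=\int_0^\pi(Kx-\gamma_t)\,d\mu_q$. A change of variables in (2.1) gives
$$(I_qS_tf-P)(\pi)=\max_{0\le y\le\pi}(I_qf-P)(y).$$
Together with (2.4), this is (2.5). A running maximum is nondecreasing, and is locally constant wherever it exceeds the underlying function. So $S_tf$ has the stated properties.

Conversely, let $v$ have those properties. Then $I_qv-P$ is a nondecreasing majorant of $I_qf-P$, so it is at least the running maximum. Let $y\le\pi$ be the last point at which $v=f$, which exists because $v(0)=f(0)$. The function $I_qv-P$ is constant on $[y,\pi]$, so its value at $\pi$ is $(I_qf-P)(y)$. Thus $v=S_tf$ on $(0,1)$, and on $[0,1]$ by continuity. ∎

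### A.3 Proof of Lemma 5

Let $U$ consist of all $a$-types and the $b$-types strictly cheaper than $k$. I first show that
$$\max\{v_t,v_k\}=S_tv_k\qquad\text{for }t\in U. \tag{A.1}$$
For a cheaper $b$-type, this follows from $w\le v_k\le v_t$ and Lemma 2.

For $i\in A$, let $v=\max\{v_i,v_k\}\in\mathcal C$. Almost everywhere on $\{v_i\ge v_k\}$, we have $D_av=D_av_i\ge K\pi-\gamma_i$, with equality on $\{v_i>v_k\}$. On $\{v_k>v_i\}$, Lemma 3(i) gives
$$D_av=K\pi-\gamma_k+\Delta v_k\ge K\pi-\gamma_i .$$
Lemma 2 now yields (A.1).

Define $Ff=\sum_{t\in U}m_tS_tf\big/\big(1+\sum_{t\in U}m_t\big)$. Types outside $U$ have values at most $v_k$. Hence (A.1) gives
$$\Big(1+\sum_{t\in U}m_t\Big)(v_k-Fv_k)=Q_k .$$
It follows that $v_k\ge Fv_k$ and $\mathcal M_k=\{v_k>Fv_k\}$. By Lemma 2, $v_k=S_kFv_k$. The map $S_kF$ is a contraction, and neither it nor $F$ involves a mass outside $U$. ∎

### A.4 Proof of Theorem 1

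**Part (i).** Fix $i\in A$ and define
$$G_i^*(\pi)=K\pi-C_i-\Delta\sum_{k\in B}m_k\big(v_k(\pi)-z_{ik}\big)^+ . \tag{A.2}$$
This function is concave, and $G_i^*\le G_i$.

Let $\ell$ be the left endpoint of a component of $\mathcal M_i$. I claim that $G_i^*=G_i$ just to the right of $\ell$. For each $k\in B$ we have $v_k(\ell)\ge w(\ell)=v_i(\ell)$. There are two cases.

- If $v_i(\ell)\ge z_{ik}$, Lemma 3(ii) gives $\tau_{ik}\le\ell$. Also $v_k\ge z_{ik}$ above $\ell$. So the terms for $k$ in (3.2) and (A.2) agree.
- If $v_i(\ell)<z_{ik}$, Lemma 3(i) gives $v_k\le v_i<z_{ik}$ just to the right of $\ell$. If we had $\tau_{ik}\le\ell$, then $v_k=v_i>w$ there, and the two differential equations would force $v_i=z_{ik}$. Hence $\tau_{ik}>\ell$, and both terms vanish near $\ell$.

This proves the claim. By Lemma 4, $G_i^*$ is therefore positive somewhere in every component of $\mathcal M_i$.

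Suppose a component $(\ell,u)$ lies to the left of another. Choose $y\in(\ell,u)$ with $G_i^*(y)>0$. Lemma 4 gives $\int_y^uG_i\,d\mu_a<0$, so $G_i^*$ is negative somewhere in $(y,u)$. It is positive again in the other component, which contradicts concavity.

**Part (ii).** By (3.1), $G_k$ is strictly increasing on any interval that contains none of the points $\tau_{ik}$. By Lemma 4, every component $(\ell,u)$ of $\mathcal M_k$ with $u<1$ therefore contains some $\tau_{ik}$. Such a point is positive, which requires $\gamma_i<\gamma_k$. Different components use different types $i$, and at most one component has right endpoint one.

**Part (iii).** Let $k$ be the cheapest $b$-type. Holding $K$ fixed, set all $b$-masses to zero. By Lemma 5, $\mathcal M_k$ does not change. In this $K$-solution, $G_i=K\pi-C_i$ for every $i\in A$. By Lemma 4, no $a$-section has a component that ends below one.

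Suppose $\mathcal M_k$ has a component $(\ell,u)$ with $u<1$. As in part (ii), it contains some $\tau_{ik}>0$. Then $v_i>v_k\ge w$ somewhere below $u$, whereas $v_i(u)\le v_k(u)=w(u)$. So $\mathcal M_i$ has a component that ends below one, a contradiction.

Adding the three bounds gives $n_a+(n_b-1)(n_a+1)+1=n_b(n_a+1)$. ∎

### A.5 Proof of Theorem 2

**Step 1: Constants.** Fix $\gamma_0\in(\underline c/\lambda_a,\ \bar c/\lambda_b)$. This interval is nonempty by assumption, and $\gamma_0<1$. Let $\hat\pi=(1+\gamma_0)/2$, and let $\eta$ be the value of $v_0(\hat\pi)$ when $K=1$. It is positive by (2.5). Choose the mass $m$ of type $0$ so large that
$$m\Delta\eta>1,\qquad \frac{\bar K}{m}<\frac{\bar c}{\lambda_b}-\gamma_0,\qquad \frac{\bar K}{m}<\gamma_0\Big(\frac{\lambda_b}{\lambda_a}-1\Big). \tag{A.3}$$
The last condition is used only for Theorem 3. By (2.2),
$$\delta:=K-1-w_0(1)=K-1-\frac{m(K-\gamma_0)}{(1+m)(1+\rho_b)}.$$
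This is affine in $K$, negative at $K=1$ and positive at $K=\bar K$. Fix $K\in(1,\bar K)$ such that
$$0<\delta<\frac{1-\hat\pi}{(1+m)(1+\rho_b)}. \tag{A.4}$$

**Step 2: The functions $f_\xi$.** Let $\beta=\gamma_0/K$. By (2.5), $v_0$ vanishes on $[0,\beta]$, is positive above $\beta$, and satisfies $D_bv_0=(K\pi-\gamma_0)^+$. In particular, $v_0'(\beta)=0$.

On $(\beta,1)$, $v_0$ is an affine function plus a multiple of the strictly convex function $1/I_b$. It is convex and not affine there, so it is strictly convex. Define
$$h(\pi)=K\pi-D_bw_0=\min\Big\{K\pi,\frac{K\pi+m\gamma_0}{1+m}\Big\},\qquad \Gamma=K\pi-D_aw_0=h-\Delta w_0 .$$
The function $\Gamma$ is strictly increasing on $[0,\beta]$ and strictly concave on $[\beta,1]$. At $\beta$ it equals $\gamma_0$ and has a positive right derivative.

Since $K\ge1$, (2.1) gives $v_0(\hat\pi)\ge K\eta$. Convexity then gives $v_0'(\hat\pi)\ge K\eta$, and so
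$$\Gamma'(\hat\pi)\le\frac{K(1-m\Delta\eta)}{1+m}<0 .$$
Thus $\Gamma$ has a unique maximizer $\pi^\circ\in(\beta,\hat\pi)$ and is strictly monotone on each side of it. Choose $\pi_+\in(\pi^\circ,\hat\pi)$ with $\Gamma(\pi_+)>\gamma_0$.

For $\xi\in[\gamma_0,\Gamma(\pi^\circ)]$, let $\alpha(\xi)\le\pi^\circ$ solve $\Gamma(\alpha(\xi))=\xi$. For $e\in(\pi^\circ,\pi_+]$, put
$$N(\xi,e)=\int_{\alpha(\xi)}^e(\Gamma-\xi)\,d\mu_a=\max_{0\le y\le\pi^\circ}\int_y^e(\Gamma-\xi)\,d\mu_a .$$
This function is continuous, and is strictly decreasing in $\xi$. It is positive at $\xi=\gamma_0$ and negative at $\xi=\Gamma(\pi^\circ)$. It therefore has a unique zero $\xi(e)$, which is continuous in $e$. Since the integral vanishes, $\Gamma(e)<\xi(e)$.

The integrand $\Gamma-\xi(e)$ is negative, then positive, then negative. Formula (2.5), with continuity at one, gives
$$\{f_{\xi(e)}>w_0\}=\big(\alpha(\xi(e)),\,e\big). \tag{A.5}$$
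Because $f_\xi$ is nonincreasing in $\xi$, (A.5) shows that $\xi(e)$ is strictly decreasing.

**Step 3: Type $k$ and the window.** Give $k$ the unit cost $\gamma_k=h(\pi_+)$. Then
$$\gamma_0<\xi(e)<\Gamma(\pi^\circ)\le h(\pi^\circ)<\gamma_k<\gamma_0+\bar K/m. \tag{A.6}$$
By (A.3), any unit cost in $[\gamma_0,\gamma_k]$ corresponds to a flow cost in $(\underline c,\bar c)$, for either quality.

Let $g=h-\gamma_k$. It is continuous and strictly increasing, and vanishes at $\pi_+$. For $e\in(\pi^\circ,\pi_+]$, define
$$g_e(\pi)=\begin{cases}\xi(e)-\gamma_k+\Delta f_{\xi(e)}(\pi),&\alpha(\xi(e))<\pi\le e,\\ g(\pi),&\text{otherwise.}\end{cases}$$
Almost everywhere,
$$g=K\pi-\gamma_k-D_bw_0,\qquad g_e=K\pi-\gamma_k-D_bf_{\xi(e)}. \tag{A.7}$$
The two expressions for $g_e$ agree at $\alpha(\xi(e))$, where $\Gamma=\xi(e)$ and $f_{\xi(e)}=w_0$. Hence $g_e$ is continuous and nondecreasing on $(0,e]$.

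For $\pi^\circ<\pi\le e\le\pi_+$,
$$g_e(\pi)\ge\xi(\pi_+)-\gamma_k+\Delta w_0(\pi).$$
At $\pi=\pi_+$, the right side equals $\xi(\pi_+)-\Gamma(\pi_+)>0$. By continuity, there is $\pi_-\in(\pi^\circ,\pi_+)$ such that
$$g(\pi)<0<g_e(\pi)\qquad\text{whenever }\pi_-<\pi\le e<\pi_+. \tag{A.8}$$
Nothing chosen so far depends on the target intervals.

**Step 4: Fitting the intervals.** Set $\ell_{n+1}=\pi_+$, $e_{n+1}=1$ and $H_{n+1}=g$. For $i=n,\dots,1$, I construct $e_i\in(\ell_i,u_i)$ and $\omega_i>0$, with $\sum_{j\ge i}\omega_j<1$, such that
$$H_i=\Big(1-\sum_{j\ge i}\omega_j\Big)g+\sum_{j\ge i}\omega_jg_{e_j}$$
satisfies
$$H_i(\ell_i)=0,\qquad \int_{\ell_i}^{u_i}H_i\,d\mu_b=0. \tag{A.9}$$

Suppose $H_{i+1}$ has been constructed. It is strictly increasing on $(0,e_{i+1}]$, and hence negative on $(0,\ell_{i+1})$. For $e\in[\ell_i,u_i]$, let
$$\omega(e)=\frac{-H_{i+1}(\ell_i)}{g_e(\ell_i)-g(\ell_i)}>0,\qquad H^e=H_{i+1}+\omega(e)(g_e-g).$$
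Then $H^e(\ell_i)=0$.

By (A.8), at $\ell_i$ the function $g$ is negative, while $g_e$ and all $g_{e_j}$ with $j>i$ are positive. Since $H^e(\ell_i)=0$, the coefficient of $g$ in $H^e$ must be positive. So the other weights sum to less than one, and $H^e$ is strictly increasing on $(0,e]$.

It follows that $H^e$ is positive on $(\ell_i,e]$ and equals $H_{i+1}<0$ on $(e,\ell_{i+1})$. The integral $\int_{\ell_i}^{u_i}H^e\,d\mu_b$ is continuous in $e$ by bounded convergence. It is negative at $e=\ell_i$ and positive at $e=u_i$. Take $e_i$ to be a zero, and let $\omega_i=\omega(e_i)$. This completes the induction.

Write $H=H_1$ and $e_0=0$. Since $H=H_i$ on $(e_{i-1},1)$,
$$H<0\text{ on }(e_{i-1},\ell_i),\qquad H>0\text{ on }(\ell_i,e_i),\qquad i=1,\dots,n+1. \tag{A.10}$$
By (A.9), the primitive $\int_0^\pi H\,d\mu_b$ first returns to its level at $\ell_i$ when $\pi=u_i$. It then falls until $\ell_{i+1}$. So it exceeds its running minimum exactly on $\bigcup_i(\ell_i,u_i)\cup(\pi_+,1)$.

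Apply Lemma 6 to the numbers $\xi(e_i)$, arranged in increasing order, with weights $\omega_i$. Add type $k$ with zero mass. Call this the *auxiliary economy*, and let $\tilde w$ be the value of being unmatched in its $K$-solution. By (A.7), $K\pi-\gamma_k-D_b\tilde w=H$ almost everywhere. Formula (2.5) now gives (4.1) on $[0,1)$.

By (A.5), $\tilde w(1)=w_0(1)$ and no $a$-type is accepted at one. Let $V=(K-\gamma_k)/(1+\rho_b)$. Then
$$V-w_0(1)=\frac{K(1-\pi_+)}{(1+m)(1+\rho_b)}>\delta>0 \tag{A.11}$$
by (A.4). Hence $1\in\mathcal M_k$ as well.

**Step 5: Closing the fixed point.** By (A.11), $w_0(1)<K-1<V$. Give $k$ the mass
$$m_k=\frac{(1+m)\,\delta}{V-(K-1)}>0,$$
which does not depend on the target intervals. By Lemma 5, (4.1) still holds in the new $K$-solution.

By (2.2) and (2.3), its value $w(1)$ is the unique solution $y$ of
$$y=\sum_tm_t\Big(\frac{K-\gamma_t}{1+\rho_t}-y\Big)^+ .$$
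Evaluate the right side at $y=K-1$. The $a$-types contribute nothing, since they were already rejected against $w_0(1)<y$. Because $v_0(1)>V>y$, the two $b$-types contribute
$$m\big(v_0(1)-y\big)+(1+m)\big(y-w_0(1)\big)=y .$$
Thus $w(1)=K-1$, and the $K$-solution is the optimum. ∎

### A.6 Proof of Theorem 3

**Persistence of the gaps.** Take an economy from Theorem 2, and add any finite number of types of zero mass. By Lemma 5, $v_k$ is the same as in the auxiliary economy, where it equals $\tilde w$ on each gap $[u_i,\ell_{i+1}]$. By (2.4) and (A.10),
$$(I_bv_k)(\ell_{i+1})-(I_bv_k)(u_i)-\int_{u_i}^{\ell_{i+1}}(Kx-\gamma_k)\,d\mu_b=-\int_{u_i}^{\ell_{i+1}}H\,d\mu_b>0 .$$
By Lemma 1, the left side stays positive after small changes in costs and masses. It would be zero if the gap were contained in $\mathcal M_k$. The strict inequalities $v_k>w$ at $e_1,\dots,e_n$ and at $1$ also persist. Hence $\mathcal M_k$ has at least $n+1$ components in every nearby economy. The same holds for any type that starts as a copy of $k$ with zero mass.

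**Part (i).** Let $n_b\ge2$. Take $n=n_a$ and add $n_b-2$ copies of $k$ with zero mass. Consider any sufficiently close economy with positive masses and distinct costs. In it, $n_b-1$ sections have at least $n_a+1$ components each.

The section of type $0$ contains $\mathcal M_k$, so it is nonempty. By the proof of Theorem 1(ii), $\tau_{ik}>0$ for all $n_a$ types $i\in A$, so their sections are nonempty too. The total is at least $n_b(n_a+1)$, and Theorem 1 gives equality.

If $n_b=1$, take all masses so small that $rw(1)<\lambda_a-\bar c$. By (2.2), each of the $n_a+1$ types is accepted at one.

**Part (ii).** Start from an economy of Theorem 2, whose $a$-types have costs $c_1,\dots,c_n$. By (A.3) and (A.6), these costs are all below $c_0<c_k$. Add $b$-types with costs $c_i$ and masses $\varepsilon m_i$. For small $\varepsilon>0$, $\mathcal M_k$ still has at least $n+1$ components.

Next add two $a$-types of zero mass, with flow costs $c_0$ and $c_k$. Each such type $j$ has $\gamma_j\ge\gamma_0\lambda_b/\lambda_a>\gamma_k$. Keeping only the term of type $0$ in (A.2), and using (A.3), gives
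$$G_j^*\le\bar K-m(\gamma_j-\gamma_0)<0 .$$
The proof of Theorem 1(i) showed that $G_j^*$ is positive somewhere in every component of $\mathcal M_j$. Hence $\mathcal M_j=\emptyset$. These two types can therefore be given any masses without changing the optimum.

Give them masses $m/\varepsilon$ and $m_k/\varepsilon$. At each of the $n+2$ cost levels, the $a$-mass is now $1/\varepsilon$ times the $b$-mass, so the two cost distributions coincide. By Theorem 1(ii), $\mathcal M_k$ has exactly $n+1$ components. ∎

### A.7 Proof of Proposition 2

Both sides of the claimed inequality are continuous in $y$. By Lemma 2, I may therefore assume that $v_k$ is differentiable at $y$ and that $D_bv_k(y)\ge Ky-\gamma_k$. Let $U=\{t:v_t(y)>v_k(y)\}$, and put
$$Q=v_k-\sum_{t\in U}m_t(v_t-v_k),\qquad G=K\pi-\gamma_k+\sum_{t\in U}m_t\big(\gamma_t-\gamma_k+(\rho_t-\rho_b)v_t\big).$$
We have $Q\ge Q_k\ge0$ and $Q(y)=Q_k(y)=0$. All types in $U$ are accepted at $y$. So $Q$ is differentiable at its minimum $y$, and $0=D_bQ(y)\ge G(y)$. Since $G-K\pi$ is nondecreasing, $G(x)\le-K(y-x)$ for $x<y$.

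By the rankings of Section 3.1, $v_t\ge v_k$ on $[0,y]$ for every $t\in U$. Therefore $D_bQ=G$ on $(\ell,u)$. Also $Q(\ell)\le v_k(\ell)\le K\ell$, by convexity and $v_k(1)\le K$. Equation (2.4) gives
$$0\le(I_bQ)(u)\le K\ell\,I_b(\ell)-K\int_\ell^u(y-x)\,d\mu_b(x).$$
The claim follows because $I_b(x)/I_b(\ell)\ge(1-\ell)/(1-x)$ for $x\ge\ell$. ∎
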